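# Limits of Continuous Demixing for Separation of Nonnegative Sources by Volume Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonnegative least-correlated component analysis ($n$LCA) separates $N$ dependent sources by maximizing a volume. For $N=2$, its solution is a closed-form, continuous function of the data. In this paper, we determine how much any continuous formula can achieve for larger $N$. Consider noise-free square mixtures with pure-source samples and at least $N^3/2$ data points, and continuous rules that return ordered nonnegative outputs. For every $N\neq5$, the largest fraction of the optimal volume that such a rule can guarantee is exactly $(N-1)^{-(N-1)}$. On some mixture of condition number $N-1$, its outputs are at least as correlated as the observations. The case $N=5$ is a true exception, in which a larger fraction is attainable. If the rule must also handle data without pure-source samples, the same constant is optimal for every $N$, even when the output order is ignored. Finally, exact separation of all pure-source mixtures into ordered outputs requires $\Theta(N^2)$ continuous pieces. For fewer pieces, we give upper and lower bounds on the number of sources lost, which match up to a constant factor up to about $N^2/8$ pieces.

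**Index Terms**—Nonnegative blind source separation, volume maximization, closed-form solution, fixed-point theorem, topological complexity.

## 1 INTRODUCTION

Nonnegative blind source separation ($n$BSS) seeks to recover nonnegative signals, such as images or spectra, from unknown linear mixtures. Since these signals are often dependent, geometric criteria are used in place of statistical independence. Wang, Chi, Chan, and Wang [1] define the joint correlation of several signals as the reciprocal of the volume that they span, and show that nonnegative mixing with unit row sums cannot decrease it. Their $n$LCA method minimizes this correlation, and it identifies the sources when each of them has a pure-source sample. They solve the case of two sources in closed form and use iterated linear programs for more sources. This leaves open whether a general formula exists, even an approximate one.

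Later work has mainly addressed identifiability and running time. The pure-source assumption has been weakened to a scattering condition [2]. Polynomial-time algorithms are known when pure-source samples exist [3], and a method based on inscribed ellipsoids applies beyond that case [4]. The approximability of largest-simplex problems is studied in [5], [6]. These results place no limit on a continuous formula, which may be arbitrarily expensive to evaluate.

Limits of that kind come from topology. Smale [7] bounded from below the number of branches needed to find the roots of a polynomial. In machine learning, the discontinuity caused by assigning an unordered set to ordered outputs is known as the responsibility problem [8], [9]. Closest to our work, Dym, Lawrence, and Siegel [10] prove that point clouds in two or more dimensions have no continuous canonical order, and they restore continuity by sorting along many directions. These results concern the exact ordering of general point clouds. They do not determine how well a demixer can do by blending the sources.

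In this paper, we study *demixing rules*, that is, maps from the data to a demixing matrix. Continuous rules include formulas built from arithmetic with nonvanishing denominators, maxima, minima, and positive definite matrix roots. They also include a fixed number of continuous iterations, and neural networks with continuous activations. For noise-free square mixtures of length at least $N^3/2$, we prove the following.

1. On pure-source data, the best volume ratio of a continuous feasible rule is exactly $(N-1)^{-(N-1)}$ if $N\ne5$, and is larger if $N=5$ (Theorem 1). It equals $1$, $1/4$, $1/27$, and $1/3125$ for $N=2,3,4$, and $6$.
2. On arbitrary normalized nonnegative data of full rank, the best ratio is $(N-1)^{-(N-1)}$ for every $N$, even if continuity is required only of the unordered outputs (Theorem 2).
3. The number of continuous pieces needed for exact ordered separation of pure-source data lies between about $N^2/8$ and $N^2/2$. With $k$ pieces, up to the former number, the best rule loses $\Theta(\min\{N,N^2/k\})$ sources in the worst case (Theorem 3).

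The main new tool is a fixed-point theorem for self-maps of a rotation group that are invariant under the alternating group.

Section 2 formulates the problem. Section 3 treats continuous rules, and Section 4 treats piecewise continuous rules. Section 5 concludes the paper.

## 2 PROBLEM FORMULATION

The following notation is used throughout, with $N\ge2$.

| | |
|---|---|
| $n$, $D$ | $N-1$ and $(N-1)(N-2)/2$ |
| $\mathbf 1$, $\mathbf e_i$ | All-one vector and $i$th unit vector |
| $\mathbf J$, $\mathbf \Pi$ | $\mathbf 1\mathbf 1^T/N$ and $\mathbf I_N-\mathbf J$ |
| $H$ | The $n$-dimensional subspace $\{\mathbf v\in\mathbb R^N:\mathbf 1^T\mathbf v=0\}$ |
| $O(H)$, $SO(H)$ | Orthogonal and rotation groups of $H$, both of dimension $D$ |
| $\mathbf P$, $\Gamma$ | A permutation matrix, and the group of even permutation matrices |
| $\succeq$ | Componentwise inequality |

An operator on $H$ is identified with the $N\times N$ matrix that agrees with it on $H$ and annihilates $\mathbf 1$. Permutation matrices act on $H$, so we also regard $\Gamma$ as a subgroup of $SO(H)$.

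Consider the mixing model $\mathbf X=\mathbf A\mathbf S$, where $\mathbf A\in\mathbb R^{N\times N}$ and the rows of $\mathbf S\in\mathbb R^{N\times L}$ are the sources. We call $(\mathbf A,\mathbf S)$ an *instance* if the following assumptions hold:

- ($\mathcal A1$) $\mathbf S\succeq\mathbf 0$ has unit row sums and no zero column.
- ($\mathcal A2$) $\mathbf A\succeq\mathbf 0$ has unit row sums.
- ($\mathcal A3$) $\mathbf A$ is nonsingular.
- ($\mathcal A4$) (pure-source samples) For each $i$, some column of $\mathbf S$ is a positive multiple of $\mathbf e_i$.

This is the square model of [1] after normalization and removal of zero samples. Let $\mathcal P$ be the set of data matrices of instances. It is contained in the set $\mathcal X$ of all nonnegative $N\times L$ matrices of rank $N$ with unit row sums and no zero column. The $n$LCA problem for $\mathbf X\in\mathcal X$ is

$$
\operatorname{opt}(\mathbf X)=\max\{|\det\mathbf W|:\ \mathbf W\mathbf 1=\mathbf 1,\ \mathbf W\mathbf X\succeq\mathbf 0\}.\tag{1}
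$$

A *rule* is a map $\Phi$ from $\mathcal P$ or $\mathcal X$ to $\mathbb R^{N\times N}$. It is *feasible* if $\Phi(\mathbf X)$ always satisfies the constraints of (1). Its *volume ratio* at $\mathbf X$ is

$$
\rho(\Phi,\mathbf X)=|\det\Phi(\mathbf X)|/\operatorname{opt}(\mathbf X).
$$

For an instance, the outputs are the rows of $\mathbf B\mathbf S$, where $\mathbf B=\Phi(\mathbf X)\mathbf A$. By ($\mathcal A4$), feasibility means that $\mathbf B\succeq\mathbf 0$ and $\mathbf B\mathbf 1=\mathbf 1$. Such a matrix has $|\det\mathbf B|\le1$, with equality exactly for permutation matrices [1, Lemma 1]. Hence $\rho(\Phi,\mathbf X)=|\det\mathbf B|$. The joint correlation of the outputs is that of the observations divided by $|\det\Phi(\mathbf X)|$.

If $\mathbf W\mathbf 1=\mathbf 1$, let $\widehat{\mathbf W}=\mathbf \Pi\mathbf W\mathbf \Pi$, viewed as an operator on $H$. Such matrices are block triangular with respect to $\mathbb R\mathbf 1\oplus H$, so

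$$
\widehat{\mathbf W\mathbf A}=\widehat{\mathbf W}\widehat{\mathbf A},\qquad \det\mathbf W=\det\widehat{\mathbf W},\qquad \operatorname{tr}\mathbf W=1+\operatorname{tr}\widehat{\mathbf W}.\tag{2}
$$

A nonsingular operator on $H$ has a unique polar decomposition $\mathbf M\mathbf U$, with $\mathbf M$ positive definite and $\mathbf U\in O(H)$. Both factors depend continuously on the operator.

**Lemma 1.** *Let $\Psi$ be a continuous matrix-valued function on the matrices satisfying ($\mathcal A2$) and ($\mathcal A3$), with $\Psi(\mathbf A\mathbf P)=\Psi(\mathbf A)$ for all $\mathbf P$. Then $\Phi(\mathbf A\mathbf S)=\Psi(\mathbf A)$ defines a continuous rule on $\mathcal P$.*

**Proof.** If two instances satisfy $\mathbf A\mathbf S=\mathbf A'\mathbf S'$, then $\mathbf A^{-1}\mathbf A'$ and its inverse are both nonnegative with unit row sums. Hence $\mathbf A'=\mathbf A\mathbf P$, and $\Phi$ is well defined.

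Suppose that $\mathbf A_t\mathbf S_t\to\mathbf A\mathbf S$ in $\mathcal P$. Every subsequence has a further subsequence along which the pure-source samples occupy fixed positions and $(\mathbf A_t,\mathbf S_t)\to(\mathbf A',\mathbf S')$. Since $\mathbf A'\mathbf S'=\mathbf A\mathbf S$ has rank $N$ and no zero column, $(\mathbf A',\mathbf S')$ is an instance. Thus $\Psi(\mathbf A_t)\to\Psi(\mathbf A')=\Psi(\mathbf A)$ along it. □

## 3 CONTINUOUS DEMIXING RULES

We first describe the rule that will turn out to be optimal. The rows of a feasible matrix range over

$$
K(\mathbf X)=\{\mathbf w:\mathbf w^T\mathbf 1=1,\ \mathbf w^T\mathbf X\succeq\mathbf 0\}.
$$

This polytope contains every $\mathbf e_i$. It is bounded because $\mathbf w^T\mathbf X$ is a probability vector and $\mathbf X$ has rank $N$. Let $\mathcal B$ be the ball of radius $\sqrt{n/N}=\|\mathbf \Pi\mathbf e_i\|$ about the origin of $H$. Write the maximum-volume ellipsoid in $K(\mathbf X)$ as $\mathbf c+\mathbf M\mathcal B$, with $\mathbf M$ positive definite on $H$. The *ellipsoid rule* is

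$$
\Phi_0(\mathbf X)=\mathbf 1\mathbf c^T+\mathbf M.
$$

Its guarantee is a standard consequence of John's theorem [11], by which this ellipsoid is unique and $K(\mathbf X)\subseteq\mathbf c+n\mathbf M\mathcal B$.

**Proposition 1.** *The rule $\Phi_0$ is continuous and feasible on $\mathcal X$, and $\rho(\Phi_0,\mathbf X)\ge n^{-n}$ everywhere.*

**Proof.** The set $K(\mathbf X)-\mathbf 1/N$ is the polar, in $H$, of the convex hull of the points $-N\mathbf \Pi\mathbf x/(\mathbf 1^T\mathbf x)$, where $\mathbf x$ runs over the columns of $\mathbf X$. It therefore varies continuously in the Hausdorff metric. By uniqueness, so does its ellipsoid. The rows $\mathbf c+\mathbf M\mathbf \Pi\mathbf e_i$ lie in this ellipsoid, so $\Phi_0$ is feasible. By (2), $\det\Phi_0=\det\mathbf M$.

Any feasible $\mathbf W$ equals $\mathbf 1\mathbf c^T+n\mathbf Z\mathbf M$, where the rows of $\mathbf Z$ lie in $\mathcal B$. The matrix $\mathbf J+\mathbf Z$ has unit row sums and rows of norm at most one. By (2) and Hadamard's inequality,

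$$
|\det\mathbf W|=n^n|\det(\mathbf J+\mathbf Z)|\det\mathbf M\le n^n\det\mathbf M.\qquad\square
$$

For $N=2$, this rule is exact and agrees with the closed-form solution of [1] up to the output order.

### 3.1 A Family of Rotated Mixtures

For $\mathbf v\in\mathbb R^N$, let $v_{(1)}\le\dots\le v_{(N)}$ be its sorted entries, and call the $n$ numbers $v_{(i+1)}-v_{(i)}$ its *gaps*. The next lemma adapts the idea of sorting along generic directions [10].

**Lemma 2.** *For every $k\ge1$, there exist $\mathbf c_1,\dots,\mathbf c_k\in H$ and $\varepsilon>0$ with the following property. For each $\mathbf Q\in O(H)$, some $\mathbf Q^T\mathbf c_h$ has at most $\lfloor D/k\rfloor$ gaps smaller than $\varepsilon$.*

The proof is in Appendix A. Let $\mathbf R(\mathbf v)$ be the matrix with $(i,j)$th entry $\max\{\varepsilon-|v_j-v_{(i)}|,0\}$, rescaled to have unit row sums. It is continuous in $\mathbf v$, has no zero row or column, and satisfies

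$$
\mathbf R(\mathbf P^T\mathbf v)=\mathbf R(\mathbf v)\mathbf P.\tag{3}
$$

The rows $i$ for which the gaps adjacent to $v_{(i)}$ are at least $\varepsilon$ are distinct unit vectors.

For $\mathbf Q\in O(H)$, define

$$
\mathbf A_{\mathbf Q}=\mathbf J+\mathbf Q/n.
$$

The entries $(\mathbf \Pi\mathbf e_i)^T\mathbf Q(\mathbf \Pi\mathbf e_j)$ of $\mathbf Q$ have magnitude at most $n/N$, so $\mathbf A_{\mathbf Q}$ satisfies ($\mathcal A2$). Its singular values are $1,1/n,\dots,1/n$. Thus its condition number is $n$, and $|\det\mathbf A_{\mathbf Q}|=n^{-n}$.

Now suppose that $L\ge N^3/2$. Apply Lemma 2 with $k=D+1$, and form

$$
\big(\mathbf R(\mathbf Q^T\mathbf c_1)^T,\dots,\mathbf R(\mathbf Q^T\mathbf c_{D+1})^T\big).
$$

This matrix has $N(D+1)\le L$ columns, and one of its blocks is a permutation matrix. Split its last column into equal parts to obtain $L$ columns, and rescale its rows to unit sum. The resulting matrix $\mathbf S_{\mathbf Q}$ is continuous in $\mathbf Q$ and satisfies ($\mathcal A1$) and ($\mathcal A4$). Writing $\mathbf X_{\mathbf Q}=\mathbf A_{\mathbf Q}\mathbf S_{\mathbf Q}$ and using (3), we obtain

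$$
\mathbf A_{\mathbf Q\mathbf P}=\mathbf A_{\mathbf Q}\mathbf P,\qquad \mathbf S_{\mathbf Q\mathbf P}=\mathbf P^T\mathbf S_{\mathbf Q},\qquad \mathbf X_{\mathbf Q\mathbf P}=\mathbf X_{\mathbf Q}.\tag{4}
$$

The following lemma turns the search for a bad mixture into a fixed-point problem. The related device of fixing a rotation and optimizing only the positive definite factor is studied in [12].

**Lemma 3.** *Let $\mathbf W_{\mathbf Q}$ be continuous in $\mathbf Q\in SO(H)$, with $\mathbf W_{\mathbf Q}\mathbf 1=\mathbf 1$, $\mathbf W_{\mathbf Q}\mathbf A_{\mathbf Q}\succeq\mathbf 0$, and $\det(-\widehat{\mathbf W}_{\mathbf Q})>0$. Let $\widehat{\mathbf W}_{\mathbf Q}=\mathbf M_{\mathbf Q}\mathbf U_{\mathbf Q}$ be the polar decomposition. Then*

$$
f(\mathbf Q)=-\mathbf U_{\mathbf Q}^{-1}\tag{5}
$$

*is a continuous self-map of $SO(H)$. At each of its fixed points,*

$$
|\det\mathbf W_{\mathbf Q}|\le1\qquad\text{and}\qquad \operatorname{tr}(\mathbf P\mathbf W_{\mathbf Q}\mathbf A_{\mathbf Q})\le2\quad\text{for all }\mathbf P.
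$$

**Proof.** The sign condition gives $f(\mathbf Q)\in SO(H)$. At a fixed point, $\mathbf B=\mathbf W_{\mathbf Q}\mathbf A_{\mathbf Q}$ satisfies $\widehat{\mathbf B}=\mathbf M_{\mathbf Q}\mathbf U_{\mathbf Q}\mathbf Q/n=-\mathbf M_{\mathbf Q}/n$. Since $\mathbf B\succeq\mathbf 0$,

$$
0\le\operatorname{tr}\mathbf B=1-\operatorname{tr}\mathbf M_{\mathbf Q}/n.
$$

The arithmetic-geometric mean inequality gives $|\det\mathbf W_{\mathbf Q}|=\det\mathbf M_{\mathbf Q}\le1$. Since $\widehat{\mathbf P}$ is orthogonal, we also have $\operatorname{tr}(\mathbf P\mathbf B)\le1+\operatorname{tr}\mathbf M_{\mathbf Q}/n\le2$. □

### 3.2 Case of Pure-Source Data

Here the rule need only be defined and continuous on $\mathcal P$, where the sources are identifiable. The fixed point is supplied by the following lemma, which is proved in Appendix B.

**Lemma 4 (Fixed points of invariant maps).** *Let $N\ne5$. Every continuous map $f:SO(H)\to SO(H)$ satisfying $f(\mathbf Q\mathbf P)=f(\mathbf Q)$ for all $\mathbf Q$ and all $\mathbf P\in\Gamma$ has a fixed point.*

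**Theorem 1 (Optimal continuous rule).** *Suppose that $L\ge N^3/2$.*

1. *Let $N\ne5$, and let $\Phi$ be a continuous feasible rule on $\mathcal P$. Then there is an instance, with $\mathbf A$ of condition number $N-1$, for which*
$$
|\det\Phi(\mathbf X)|\le1\qquad\text{and}\qquad\rho(\Phi,\mathbf X)\le(N-1)^{-(N-1)}.\tag{6}
$$
*At this instance, either $\Phi(\mathbf X)$ is singular or $\operatorname{tr}(\mathbf P\mathbf B)\le2$ for every $\mathbf P$. In particular, the ellipsoid rule has the best possible worst-case ratio.*
2. *If $N=5$, some continuous feasible rule on $\mathcal P$ has $\inf_{\mathcal P}\rho>(N-1)^{-(N-1)}$.*

The first inequality in (6) says that the rule does not reduce the joint correlation at all. The trace bound says that, however outputs are paired with sources, the paired source has average weight at most $2/N$. Simply averaging all the sources already gives weight $1/N$.

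**Proof.** *Part 1.* Let $\mathbf W_{\mathbf Q}=\Phi(\mathbf X_{\mathbf Q})$ for $\mathbf Q\in SO(H)$. If one of these matrices is singular, we are done. Otherwise, their determinants have the same sign, because $SO(H)$ is connected. After exchanging two outputs if necessary, we have $\det(-\widehat{\mathbf W}_{\mathbf Q})>0$. By (4), the map (5) is invariant under $\Gamma$. Lemmas 3 and 4, together with $|\det\mathbf A_{\mathbf Q}|=n^{-n}$, give the claim.

*Part 2.* Now $n=4$. Identify $H$ with the quaternions. The left multiplications by unit quaternions form a normal subgroup $\Lambda\cong\mathbb S^3$ of $SO(H)$. The group $\Gamma$ is simple, and it is not contained in $\Lambda$, which has only one element of order two. Hence $\Lambda\cap\Gamma$ is trivial, and $\Lambda$ acts freely on $SO(H)/\Gamma$ from the left.

The orbit space of this action is a closed three-dimensional manifold. Since $\mathbb S^3$ is 2-connected, the principal $\Lambda$-bundle over it has a section and is trivial. Consequently, there is a continuous map $s:SO(H)\to\Lambda$ with

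$$
s(\lambda\mathbf Q\mathbf P)=\lambda\,s(\mathbf Q),\qquad\lambda\in\Lambda,\ \mathbf P\in\Gamma.
$$

After multiplying $s$ on the right by a constant, we may assume that $s(-\mathbf I)\ne\mathbf I$. Set $F(\mathbf Q)=s(\mathbf Q)^{-1}\mathbf Q$. Then $F(\mathbf Q\mathbf P)=F(\mathbf Q)\mathbf P$ for $\mathbf P\in\Gamma$. Moreover, $s(F(\mathbf Q))=\mathbf I$, so $F$ takes no value in $-\Gamma$.

The rows $\mathbf z_1,\dots,\mathbf z_5$ of $F(\mathbf Q)$ are the vertices of a regular simplex centered at the origin of $H$, with $\|\mathbf z_i\|^2=n/N$. Let

$$
t_i=\Big(N\max_j(-z_{ij})\Big)^{-1},\qquad \mathbf B(\mathbf Q)=\mathbf J+\operatorname{diag}\{t_1,\dots,t_5\}F(\mathbf Q).
$$

The matrix $\mathbf B(\mathbf Q)$ is nonnegative with unit row sums. By the Cauchy-Schwarz inequality, $t_i\ge1/n$, with equality only if $\mathbf z_i=-\mathbf \Pi\mathbf e_j$ for some $j$. Equality for every $i$ would give $F(\mathbf Q)=-\widehat{\mathbf P}$, where $\mathbf P$ is even because $n$ is even. This has been excluded. Dividing the simplex with vertices $t_i\mathbf z_i$ into five cones with apex at the origin, we find

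$$
|\det\mathbf B(\mathbf Q)|=\frac15\sum_{i=1}^5\prod_{l\ne i}t_l>n^{-n}.
$$

By compactness, the minimum over $SO(H)$ also exceeds $n^{-n}$.

For $\det\mathbf A>0$, let $\widehat{\mathbf A}=\mathbf M\mathbf Q$ be the polar decomposition, and set $\Psi(\mathbf A)=\mathbf B(\mathbf Q)\mathbf A^{-1}$. This function is invariant under even column permutations, so it extends to a function invariant under all column permutations. Lemma 1 gives the required rule. □

### 3.3 Case of Arbitrary Data and Unordered Outputs

Call a rule *continuous up to order* if it is continuous as a map into matrices modulo row permutations. On $\mathcal P$, the exact solution has this property, by the proof of Lemma 1. We now show that this freedom is of no help to a rule that must give a volume guarantee on all of $\mathcal X$. The exception at $N=5$ also disappears.

**Theorem 2.** *Suppose that $N\ge2$ and $L\ge2N-1$. Let $\Phi$ be feasible and continuous up to order on $\mathcal X$. Then*

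$$
\inf_{\mathbf X\in\mathcal X}\rho(\Phi,\mathbf X)\le(N-1)^{-(N-1)},
$$

*with equality for the ellipsoid rule. If $\Phi$ is nonsingular everywhere, then for every $\mathbf S$ satisfying ($\mathcal A1$) and ($\mathcal A4$), some mixture $\mathbf A_{\mathbf Q}\mathbf S$ satisfies (6) and $\operatorname{tr}(\mathbf P\mathbf B)\le2$ for all $\mathbf P$.*

**Proof.** For $N=2$, take $\mathbf A_{\mathbf Q}=\mathbf I$. Let $N\ge3$. We may assume that $\Phi$ is nonsingular everywhere, since otherwise the infimum is zero.

We first order the outputs continuously. The set $\mathcal X$ is relatively open in a convex set, so it is locally path connected. The homotopy $(1-t)\mathbf X+t\mathbf 1\mathbf 1^T/L$, $0\le t\le1/2$, preserves rank and moves $\mathcal X$ into the positive matrices. Among matrices with unit row sums, those of deficient rank form a finite union of submanifolds of codimension at least $L-N+1\ge3$. By general position, paths and disks can be perturbed to avoid them. Thus $\mathcal X$ is simply connected. Row permutations act freely on nonsingular matrices, so the lifting criterion for covering spaces allows us to assume that $\Phi$ is continuous. After exchanging two outputs if necessary, $\det(-\widehat{\Phi(\mathbf X)})>0$ throughout $\mathcal X$.

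Fix $\mathbf S$. The differences of its rows span an $n$-dimensional subspace $V$ of the zero-sum vectors in $\mathbb R^L$. Since $L-1\ge2n$, there is an $\mathbf S'\in\mathcal X$, close to $\mathbf 1\mathbf 1^T/L$, whose corresponding subspace $V'$ satisfies $V\cap V'=\{\mathbf 0\}$. Consider

$$
\mathbf X_t(\mathbf Q)=(1-t)\mathbf A_{\mathbf Q}\mathbf S+t\mathbf S',\qquad0\le t\le1.
$$

If $\mathbf w^T\mathbf X_t=\mathbf 0$, summing the entries gives $\mathbf w\in H$. The two terms of $\mathbf w^T\mathbf X_t$ then lie in $V$ and $V'$, so both vanish and $\mathbf w=\mathbf 0$. Hence $\mathbf X_t(\mathbf Q)\in\mathcal X$.

Let $\mathbf W_{\mathbf Q}=\Phi(\mathbf A_{\mathbf Q}\mathbf S)$. The polar factors obtained from $\Phi(\mathbf X_t(\mathbf Q))$ give a homotopy from the map (5) to a constant map. Its Lefschetz number is therefore one, and it has a fixed point. Lemma 3 and Proposition 1 complete the proof. □

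## 4 PIECEWISE CONTINUOUS DEMIXING RULES

A rule has *$k$ pieces* if $\mathcal P$ can be partitioned into arbitrary sets $\mathcal P_1,\dots,\mathcal P_k$, on each of which the rule is continuous. Examples are the selection of the best of $k$ continuous rules, and a computation tree with continuous operations and $k$ leaves, as in [7].

We say that source $j$ *dominates* output $i$ if

$$
\delta_{ij}=|b_{ij}|-\sum_{l\ne j}|b_{il}|>0,
$$

and that a source is *lost* if it dominates no output. Each output is dominated by at most one source. Let $m=\lfloor N/2\rfloor$.

**Theorem 3 (Number of pieces).** *Suppose that $N\ge6$, $L\ge N^3/2$, and $k\ge1$. Let*

$$
r=\left\lfloor\frac{m(m-1)}{2\max\{k,m\}}\right\rfloor.
$$

1. *Every $k$-piece rule, feasible or not, loses at least $r/2$ sources on some instance. If the rule is feasible, its volume ratio there is at most $2^{-r/4}$.*
2. *Some feasible $k$-piece rule recovers all but at most $2\lfloor D/k\rfloor$ sources exactly on every instance.*

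*Hence the optimal worst-case number of lost sources is $\Theta(\min\{N,N^2/k\})$ for $k\le\binom m2$. The least number of pieces of an exact rule lies between $\binom m2+1$ and $\binom{N-1}2+1$.*

We use the following Borsuk-Ulam theorem, which is the square case of [13, Theorem 1.1] and is implicit in [14]. For each $j=1,\dots,m$, take at most $m-j$ continuous real functions on $O(m)$ that change sign when column $j$ is negated and are unchanged when any other column is negated. Then all these functions have a common zero.

**Proof.** *Part 1.* Let $\mathbf u_j=(\mathbf e_{2j-1}-\mathbf e_{2j})/\sqrt2$. Embed $O(m)$ in $O(H)$ by letting it act on the span of $\mathbf u_1,\dots,\mathbf u_m$ and fix the orthogonal complement. If $\mathbf P_j$ exchanges $2j-1$ and $2j$, then $\mathbf Q\mapsto\mathbf Q\mathbf P_j$ negates column $j$ of $\mathbf Q\in O(m)$.

By (4), the set $E_h=\{\mathbf Q\in O(m):\mathbf X_{\mathbf Q}\in\mathcal P_h\}$ is invariant under these operations. The matrix $\mathbf B_{\mathbf Q}=\Phi(\mathbf X_{\mathbf Q})\mathbf A_{\mathbf Q}$ is continuous on $E_h$, and $\mathbf B_{\mathbf Q\mathbf P_j}=\mathbf B_{\mathbf Q}\mathbf P_j$.

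Let $E_{hj}^+$ consist of those $\mathbf Q\in E_h$ for which columns $2j-1$ and $2j$ of $(\delta_{il})$ have unique maxima, in rows $i$ and $i'$ respectively, with $i<i'$. Define $E_{hj}^-$ in the same way with $i>i'$. These sets are disjoint and relatively open in $E_h$, so neither meets the closure of the other. They are exchanged by $\mathbf P_j$ and preserved by every other $\mathbf P_l$. Using the Frobenius distance, put

$$
\varphi_{hj}(\mathbf Q)=\operatorname{dist}(\mathbf Q,E_{hj}^-)-\operatorname{dist}(\mathbf Q,E_{hj}^+),
$$

or $\varphi_{hj}=0$ if the sets are empty. This function is continuous on $O(m)$, odd in column $j$, even in the other columns, and nonzero on $E_{hj}^+\cup E_{hj}^-$.

List the indices $1,\dots,m$ in order, repeating $j$ exactly $\min\{k,m-j\}$ times, and deal the list cyclically to the $k$ pieces. No piece receives an index twice. Each receives at least $r$ indices, since

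$$
\frac1k\sum_{j=1}^m\min\{k,m-j\}\ge\sum_{j=1}^m\frac{m-j}{\max\{k,m\}}.
$$

The functions $\varphi_{hj}$ for which $j$ was dealt to $h$ have a common zero $\mathbf Q$. Let $h$ satisfy $\mathbf Q\in E_h$. If sources $2j-1$ and $2j$ each dominated exactly one output, then $\mathbf Q$ would lie in $E_{hj}^+\cup E_{hj}^-$. Therefore, at least $r$ sources are lost or dominate several outputs. As there are only $N$ outputs, the lost sources are at least as numerous as those dominating several. The number $\ell$ of lost sources is thus at least $r/2$.

Suppose that the rule is feasible. For each source that is not lost, choose one row of $\mathbf B_{\mathbf Q}$ that it dominates. Consider any of the remaining $\ell$ rows. If no source dominates it, its entries are at most $1/2$, and its norm is at most $2^{-1/2}$. Otherwise, subtract the chosen row with the same dominating source. The result is half the difference of two probability vectors, so its norm is again at most $2^{-1/2}$. Hadamard's inequality gives $|\det\mathbf B_{\mathbf Q}|\le2^{-\ell/2}$.

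*Part 2.* Take $\mathbf c_1,\dots,\mathbf c_k$ and $\varepsilon$ from Lemma 2. With the polar decomposition $\widehat{\mathbf A}=\mathbf M\mathbf Q$, define

$$
\Phi_h(\mathbf A\mathbf S)=\mathbf R(\mathbf Q^T\mathbf c_h)\mathbf A^{-1}.
$$

By (3) and Lemma 1, each $\Phi_h$ is a continuous feasible rule on $\mathcal P$. For each instance, some $\mathbf Q^T\mathbf c_h$ has at most $\lfloor D/k\rfloor$ gaps smaller than $\varepsilon$. All but at most $2\lfloor D/k\rfloor$ rows of $\mathbf B=\mathbf R(\mathbf Q^T\mathbf c_h)$ are then distinct unit vectors. Using $\Phi_h$ for the least such $h$ gives the required rule. □

## 5 CONCLUSIONS

The closed-form solution of two-source $n$LCA extends to a continuous rule with volume ratio $(N-1)^{-(N-1)}$. For sufficiently long data, no continuous feasible rule on $\mathcal X$ has a better guarantee. Restricting a rule with ordered outputs to pure-source data helps only when $N=5$, and exact ordered separation of such data takes $\Theta(N^2)$ continuous pieces. These are worst-case limits on continuity and branching. They do not bound running time or performance on typical data. The optimal pure-source ratio for $N=5$ and the leading constant in the number of pieces remain open.

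## APPENDIX A

## PROOF OF LEMMA 2

Let $d=\lfloor D/k\rfloor$. There is nothing to prove if $d\ge n$. Otherwise, the set $Z$ of vectors in $H$ with at least $d+1$ zero gaps is a finite union of subspaces of dimension $n-d-1$. The tuples $(\mathbf Q\mathbf z_1,\dots,\mathbf Q\mathbf z_k)$, with $\mathbf Q\in O(H)$ and $\mathbf z_h\in Z$, lie in finitely many smooth images of manifolds of dimension

$$
D+k(n-d-1)<kn.
$$

They form a null set in $H^k$. Choose $(\mathbf c_1,\dots,\mathbf c_k)$ outside this set. The maximum over $h$ of the $(d+1)$th smallest gap of $\mathbf Q^T\mathbf c_h$ is then a positive continuous function of $\mathbf Q$. Let $\varepsilon$ be its minimum on the compact set $O(H)$. □

## APPENDIX B

## PROOF OF LEMMA 4

By the Lefschetz theorem, it suffices to show that the Lefschetz number of $f$ is nonzero. For $N=2$, the group is a point. For $N=3$, it is a circle and $\Gamma$ has order three, so $\deg f$ is divisible by three and $1-\deg f\ne0$. Assume from now on that $n\ge3$ and $n\ne4$, and write $SO(n)$ for $SO(H)$. The vectors $\mathbf u_j$ and transpositions $\mathbf P_j$ are those of Section 4.

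We use the following classical facts; see [15] for (F1) and (F2), and [16] for (F3). A cohomology class is *decomposable* if it is a sum of products of classes of positive degree. Such classes pull back to zero on spheres.

- **(F1)** The ring $H^*(SO(n);\mathbb F_2)$ is generated by $x_1,\dots,x_{n-1}$, where $x_i$ has degree $i$ and is the cohomology suspension of the Stiefel-Whitney class $w_{i+1}$. The $x_i$ with $i$ odd form a basis modulo decomposables. Also, $\mathrm{Sq}^jx_i=\binom ijx_{i+j}$ for $i+j<n$.
- **(F2)** The ring $H^*(SO(n);\mathbb Z[1/2])$ is an exterior algebra on classes $y_{4i-1}$ of degree $4i-1$, for $1\le i\le\lfloor(n-1)/2\rfloor$, together with a class $\chi$ of degree $n-1$ if $n$ is even. These are the suspensions of the Pontryagin classes $p_i$ and the Euler class, and they transgress to those classes in the universal bundle. For $n\ge5$, the first Steenrod power modulo 3 sends $y_3$ to $\pm y_7$.
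- **(F3)** A real vector bundle over $\mathbb S^{q+1}$, $q\ge1$, can have $w_{q+1}\ne0$ only if $q\in\{1,3,7\}$. Over $\mathbb S^{4i}$, its class $p_i$ is divisible by $(2i-1)!$.

Applying (F3) to the bundle with clutching map $g:\mathbb S^q\to SO(n)$ gives

$$
g^*x_q=0\ \text{ for }q\notin\{1,3,7\},\qquad g^*y_{4i-1}\equiv0\pmod3\ \text{ for }i\ge2.\tag{7}
$$

**Step 1: Reduction to a spherical class.** Let $p$ be a prime. If $f$ acts nilpotently on reduced homology with coefficients in $\mathbb F_p$, its Lefschetz number is $1$ modulo $p$, and we are done. Otherwise, we claim that:

($*$) There exist $q\ge2$ and $g:\mathbb S^q\to SO(n)$ such that both $g$ and $f\circ g$ are nonzero on $H_q(\,\cdot\,;\mathbb F_p)$.

The argument uses a mapping telescope, a standard device in the study of atomic spaces (see [17]).

The circle of rotations in the plane of $\mathbf u_1$ and $\mathbf u_2$ generates $\pi_1(SO(n))=\mathbb Z/2$. Its half-turn is $\mathbf P_1\mathbf P_2\in\Gamma$, so $f$ maps this circle to a loop traversed twice. Thus $f$ is zero on $\pi_1$.

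Let $T$ be the mapping telescope of $f$. Its homotopy and homology groups are the direct limits of those of $SO(n)$ under $f$. Hence $T$ is simply connected and has nonzero reduced $\mathbb F_p$-homology. Each $\pi_i(SO(n))$ is finitely generated, so the torsion subgroup of $\pi_i(T)$ is finite. If $\pi_i(T)\otimes\mathbb F_p=0$, then $\pi_i(T)$ and its torsion subgroup are $p$-divisible. There is then no $p$-torsion, and $\pi_i(T)$ is a $\mathbb Z[1/p]$-module.

A simply connected space whose homotopy groups are all $\mathbb Z[1/p]$-modules has zero reduced $\mathbb F_p$-homology [18]. Therefore, there is a least $q\ge2$ with $\pi_q(T)\otimes\mathbb F_p\ne0$, and the $(q-1)$th Postnikov stage of $T$ has zero reduced $\mathbb F_p$-homology. By the Serre spectral sequence, the map to $T$ from its $(q-1)$-connected cover is an $\mathbb F_p$-homology isomorphism. The Hurewicz theorem now gives a map $\mathbb S^q\to T$ that is nonzero on $H_q(\,\cdot\,;\mathbb F_p)$. By compactness, it is homotopic to a map $g$ into one copy of $SO(n)$. Its homology class survives in the direct limit, which proves ($*$).

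**Step 2: Even $N$.** We first show, for every $n\ge3$ other than $4$, that

$$
f^*y_3\equiv0\pmod3.\tag{8}
$$

Let $SO(3)$ act on the vectors of $H$ supported on the first four coordinates. This subgroup contains a 3-cycle from $\Gamma$. The restriction of $f$ to it therefore factors through a threefold covering of closed oriented three-dimensional manifolds, and is zero on $H^3(\,\cdot\,;\mathbb F_3)$. The class $y_3$ spans $H^3(SO(n);\mathbb F_3)$ and restricts nontrivially to $SO(3)$. This proves (8).

If $N$ is even, then $n$ is odd and there is no generator $\chi$. Take $p=3$ in Step 1. By (7), statement ($*$) requires $q=3$, which contradicts (8).

**Step 3: Odd $N\ge11$.** Take $p=2$. For odd $i<n$, write $f^*x_i=\alpha_ix_i$ modulo decomposables.

Let $\iota:\mathbb S^3\to SO(n)$ be left multiplication by unit quaternions on the span of $\mathbf u_1,\dots,\mathbf u_4$. It clutches the quaternionic Hopf bundle plus a trivial bundle, so $\iota^*x_3\ne0$. Since

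$$
\iota(-v)=\iota(v)\mathbf P_1\mathbf P_2\mathbf P_3\mathbf P_4,
$$

the map $f\circ\iota$ factors through the degree-two map $\mathbb S^3\to\mathbb{RP}^3$. Hence $\alpha_3=0$.

Since $n\ge10$, (F1) gives $\mathrm{Sq}^4\mathrm{Sq}^2x_3=x_9=\mathrm{Sq}^2x_7$. Steenrod squares commute with $f^*$ and preserve decomposables, so $\alpha_7=\alpha_9=\alpha_3=0$. By (7), statement ($*$) requires $q\in\{3,7\}$. But then $f\circ g$ is zero on $H^q(\,\cdot\,;\mathbb F_2)$, a contradiction.

**Step 4: $N=7$ and $N=9$.** Index the coordinates by the field with $N$ elements, and let $p$ be its characteristic. The translations form a subgroup $G$ of odd order, so $G\subset\Gamma$. As a representation of $G$, the space $H$ is a sum of planes, one for each conjugate pair of nontrivial characters.

The Euler classes of these planes lie in the polynomial subring of $H^*(BG;\mathbb F_p)$ on degree-two generators $a$ (for $N=7$) or $a,b$ (for $N=9$). Up to sign, they are

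$$
a,\ 2a,\ 3a\quad(N=7),\qquad\qquad a,\ b,\ a+b,\ a-b\quad(N=9).
$$

Their product, the Euler class of $H$, is nonzero. The classes $p_1$ and $p_2$ of $H$ are the first two elementary symmetric functions of their squares. For $N=7$, these are $14a^2$ and $49a^4$. For $N=9$, they are $3(a^2+b^2)$ and $3(a^4+a^2b^2+b^4)$. All four vanish modulo the respective $p$.

Consider the Serre spectral sequence, modulo $p$, of the homotopy fibration $SO(n)\to SO(n)/G\to BG$. By (F2), all differentials before $d_n$ vanish, $d_ny_7=0$, and $d_n\chi\ne0$. Since $f$ factors through $SO(n)/G$, the class $f^*\chi$ is annihilated by every differential. It follows that

$$
f^*\chi\equiv0\pmod7\quad(N=7),\qquad\qquad f^*\chi\in\mathbb F_3\,y_7\quad(N=9).\tag{9}
$$

For $N=9$, take $p=3$ in Step 1. By (7) and (8), statement ($*$) requires $q=7$. The cohomology in this degree is spanned by $y_7$ and $\chi$. By (7), $(f\circ g)^*y_7=0$. By (9) and (7), $(f\circ g)^*\chi=0$ as well. This contradicts ($*$).

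For $N=7$, each of $y_3$, $\chi$, and $y_7$ spans the cohomology in its degree. Thus $f^*$ multiplies them by scalars $\mu_3,\mu_5,\mu_7\in\mathbb Z[1/2]$, and the Lefschetz number is

$$
(1-\mu_3)(1-\mu_5)(1-\mu_7).
$$

By (8) and the Steenrod power in (F2), $\mu_3$ and $\mu_7$ are divisible by 3. By (9), $\mu_5$ is divisible by 7. No factor vanishes. This covers every $N\ne5$. □
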